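# Output-Sensitive Label Setting for Multiobjective Temporal Shortest Paths over Totally Ordered Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-source multiobjective temporal shortest path problem asks for all nondominated images of temporal paths from a start node to every node. For monotone isotonic objectives, label setting finds them in time polynomial in the input size and their number $N$. Without monotonicity, the known general method is label correcting, which needs a bound on the path length and can take exponential time even when $N=1$.

We show that monotonicity can be replaced by commutativity. Consider any number of isotonic objectives, each monotone or commutative. Let $H$ bound how often in a row a cycle can improve an objective without improving it forever. Such a bound always exists for these objectives. Given $H$, and provided that $N$ is finite, our algorithm lists all nondominated images or reports an improving cycle, using a number of operations polynomial in the input size, $N$, and $\log H$. Given such a bound, it also handles $q$ further objectives over arbitrary totally ordered monoids at an extra factor of $2^q$. Exponential dependence on $q$ is unavoidable under the Exponential Time Hypothesis. With two objectives that are merely isotonic, no output-polynomial algorithm exists unless P = PSPACE.

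## 1 Introduction

A multiobjective shortest path problem can have exponentially many nondominated images. The natural notion of efficiency is therefore *output-polynomial* time, that is, time polynomial in the input size and the total number $N$ of nondominated images at all nodes. Label setting algorithms achieve this because they only extend labels that belong to the output.

In temporal graphs, whose arcs have start times and traversal times, many objectives besides sums of arc costs are of interest. Bazgan, Kager, Thielen, and Vanderpooten [2] give an output-polynomial label setting algorithm for all objectives with two properties. *Monotonicity* says that appending an arc never improves a path. *Isotonicity* says that appending the same arc to two paths preserves their order.

Marica, Thielen, and Wittmann [15] recently dropped monotonicity. This admits objectives that reward a path, for instance for visiting a facility or for collecting a quantity up to a target. They observe that an efficient path may then repeat cycles very often and combine several different cycles, even if no cycle improves an objective forever. Their label correcting algorithms therefore take a maximum path length as input, except under additional sufficient conditions. They leave open whether a predefined number of iterations can suffice in general.

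We show that, for a large class of non-monotone objectives, neither a length bound nor the correction of labels is needed. Each iteration of our algorithm, except the last, produces one new nondominated image. The cost depends only logarithmically on a *saturation bound* $H$, which limits how often in a row a cycle can improve an objective without improving it forever. The table summarizes the results for isotonic objectives. The upper bounds assume that $H$ is given and $N$ is finite, and they allow the algorithm to report an improving cycle instead of the images.

| Non-monotone objectives | Complexity | Section |
|---|---|---|
| any number of commutative ones | $\mathrm{poly}(\text{input},N,\log H)$ operations | 3 |
| in addition, $q$ over arbitrary totally ordered monoids | $2^q\,\mathrm{poly}(\text{input},N,\log H)$ operations | 4 |
| $q$ over one fixed three-element ordered monoid | no factor $2^{o(q)}$, under the Exponential Time Hypothesis | 5 |
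| two battery objectives | not output-polynomial unless P = PSPACE | 5 |

The difficulty is that all one-arc extensions of the labels found so far may be dominated. We shrink the graph and the set of these extensions until each remaining arc and extension lies on an optimal path to each remaining node, for each objective separately. This preserves all ways of dominating the remaining extensions. We then show that an objective over a totally ordered monoid can behave in only three ways on such a graph. Commutative objectives show only the simplest behavior, and repeating one closed walk optimizes all of them at once. Each of the other two behaviors is described by a single bit.

### 1.1 Related work

For static graphs and nonnegative additive costs, the label setting algorithm of Martins [16] is output-polynomial for the single-source problem. Bökler et al. [3] point this out and show that the problem with a single target has no such algorithm unless P = NP. Additive costs without negative cycles reduce to nonnegative ones by node potentials [13]. Potentials require subtraction, which general objectives lack. The outer loop of our algorithm is the usual one from [2, 16]. The new part is the construction of the next permanent label.

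Label correcting for additive costs goes back to Corley and Moon [5]. In temporal graphs, Brunelli et al. [4] treat arrival time together with one isotonic objective. The closest work is [15], whose model we use. Its algorithm for isotonic objectives stores, for every $k$, all images that are nondominated among paths with at most $k$ arcs. These sets can be exponentially larger than the output.

Cycles that stop contributing after finitely many traversals are a classical topic in algebraic path problems [10, 17], from which we take matrix squaring. Recent work bounds the number of iterations over stable commutative semirings [1, 9, 11]. When the semiring elements are sets of images, such bounds do not control the sizes of the intermediate sets.

## 2 Preliminaries

A *temporal graph* $G=(V,R)$ has $n$ nodes and $m$ arcs, possibly including loops and parallel arcs. Each arc $r$ has a start time $\tau(r)\in\mathbb Q_{\ge0}$ and a traversal time $\lambda(r)\in\mathbb Q_{\ge0}$. A *path* is a sequence of consecutive arcs $r_1,\dots,r_k$ with $\tau(r_i)+\lambda(r_i)\le\tau(r_{i+1})$. It may be empty and may repeat nodes and arcs. A *zero-duration cycle* is a nonempty closed path whose arcs have traversal time zero and a common start time.

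**Definition 1.** An *objective* consists of a totally ordered set $M$, an associative operation $\oplus$ on $M$ with a left-neutral element $\overline0$, and arc values $f\colon R\to M$. The value of a path is $\overline0\oplus f(r_1)\oplus\dots\oplus f(r_k)$. The objective is

- *monotone* if $a\le a\oplus b$ for all $a,b$;
- *isotonic* if $a\le a'$ implies $a\oplus b\le a'\oplus b$;
- *commutative* if $\oplus$ is commutative;
- *two-sided* if it is isotonic, $b\le b'$ implies $a\oplus b\le a\oplus b'$, and $\overline0$ is also right-neutral.

Thus, two-sided objectives are those over totally ordered monoids. Every commutative isotonic objective is two-sided. Objectives are minimized unless stated otherwise, since maximization amounts to reversing the order.

Given $p$ objectives, the *image* of a path $P$ is $(f_1(P),\dots,f_p(P))$. Among paths with the same endpoints, $P$ *weakly dominates* $P'$ if its image is componentwise at most that of $P'$. It *dominates* $P'$ if the images also differ. A path that is not dominated is *efficient*, and its image is *nondominated*.

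For a value $x$ and a path $w=(r_1,\dots,r_k)$, we write $xw=x\oplus f(r_1)\oplus\dots\oplus f(r_k)$ and say that $w$ *takes* $x$ to $xw$. For images, this is understood componentwise. Isotonicity makes $x\mapsto xw$ nondecreasing. A two-sided objective also has the *non-crossing property*:

$$xw<xw'\text{ for some }x\quad\Longrightarrow\quad x'w\le x'w'\text{ for all }x'. \tag{NC}$$

Indeed, the premise forces $f(w)<f(w')$. Either path may be empty.

### 2.1 Problem Definition and Saturation Bounds

A zero-duration cycle $C$ is *improving* if there are an objective $j$ and a path $P$ from the start node $s$, to which $C$ can be appended, such that the sequence $f_j(P,C^h)$, $h\ge0$, has no smallest term.

**Definition 2 (SSMTSPP [15]).** An instance consists of a temporal graph, a start node $s$, and $p$ objectives. The first objective is the arrival time, with $M=\mathbb Q_{\ge0}$, $\oplus=\max$, $\overline0=0$, and $f_1=\tau+\lambda$. The task is either to report correctly that an improving cycle exists, or to list the nondominated images of $s$-$v$-paths for all $v\in V$, each with an efficient path.

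We call an instance *admissible* if every objective is isotonic and, in addition, monotone or two-sided. We let $q$ be the number of objectives that are neither monotone nor commutative, and $N$ the number of nondominated images summed over all nodes.

**Definition 3.** An integer $H\ge0$ is a *saturation bound* if a zero-duration cycle $C$ is improving whenever

$$f_j(P)>f_j(P,C)>\dots>f_j(P,C^{H+1})$$

holds for some objective $j$ and some path $P$ from $s$.

One can take the maximum of bounds for the individual objectives. Monotone objectives and rational additive objectives have bound $0$. Objectives with $\oplus\in\{\min,\max\}$ have bound $1$. A *capped reward*, which maximizes over $\{0,\dots,b\}$ with $a\oplus a'=\min\{a+a',b\}$, has bound $b$. In all these cases, $\log(H+2)$ is polynomial in the input size.

**Proposition 4.** *Every admissible instance with $q=0$ has a saturation bound.*

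*Proof.* It suffices to consider a commutative objective. Let $M'$ be the monoid generated by its arc values. The monoid ring $\mathbb Q[M']$ is Noetherian, so its zero ideal is an intersection of finitely many primary ideals $I_i$. Choose $H\ge1$ with $(\sqrt{I_i})^H\subseteq I_i$ for all $i$. If $ac^h=0$ in this ring, then for each $i$ we have $a\in I_i$ or $c\in\sqrt{I_i}$. Hence $ac^H=0$.

Let $x=f(P)$ and $c=f(C)$, where $xc<x$ and $C$ is not improving. The sequence $xc^h$ is nonincreasing and has a smallest term, so $(x-xc)c^h=0$ for some $h$. It follows that $xc^H=xc^{H+1}$. ∎

**Example 5.** Let $s$ be the only node and let all times be zero. With one loop of reward $1$ and a cap $b$, label correcting needs $b$ iterations to find the only nondominated image. Even producing the value $b$ from the arc value takes $\log_2b$ applications of $\oplus$.

Next, take $d$ loops and $d$ maximized objectives on $\{0,1\}$ with $\oplus=\max$, the $j$th of which records whether loop $j$ was used. Then $N=1$ and $H=1$ is a saturation bound, but $\binom dk$ images are nondominated among the paths with at most $k\le d$ arcs.

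We count each application of $\oplus$ and each comparison as one operation. Since efficient paths can be exponentially long, we write repeated cycles with exponents. Every value that our algorithms compute belongs to a path whose number of arcs has polynomially many bits. For rational sums, minima, maxima, and capped rewards, our bounds therefore also hold for the bit complexity, up to a polynomial in the input size.

## 3 Commutative Objectives

This section treats $q=0$. The lemmas are stated for all admissible instances with a saturation bound $H$, since Section 4 uses them again.

A *label* is a path from $s$ together with its image. We use the same symbol for a label and its image. The algorithm maintains a set $S$ of *permanent* labels. A *candidate* is the empty path at $s$ or a one-arc extension of a permanent label, provided that no permanent label weakly dominates it. The other terms in Algorithm 1 are defined below.

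**Algorithm 1: Label setting for monotone or commutative isotonic objectives**

```
INPUT: admissible instance with q = 0, saturation bound H
1. S := ∅
2. while a candidate exists do
3.    (Y,B) := (Y₀,B₀)
4.    apply Reduction A until (Y,B) is stable
5.    compute the label y* of Proposition 13
6.    output y* and add it to S
7. return S
```

If any step detects an improving cycle, the algorithm reports this and stops.

**Lemma 6.** *Every path from $s$ is weakly dominated by a permanent label or by a possibly empty extension of a candidate.*

*Proof.* This holds for the empty path. Let $P=(P',r)$, and let $y$ be a label of one of the two kinds that weakly dominates $P'$. It arrives no later than $P'$, so it can be extended by $r$. By isotonicity, $yr$ weakly dominates $P$. If $y$ extends a candidate, so does $yr$. If $y$ is permanent, then $yr$ is a candidate or is weakly dominated by a permanent label. ∎

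Fix an iteration. Let $\theta$ be the smallest arrival time of a candidate, and let $Y_0$ be the set of candidates that arrive at time $\theta$. Consider the subgraph of arcs with $\tau(r)=\theta$ and $\lambda(r)=0$, and let $B_0$ be the set of its arcs reachable in it from the nodes of $Y_0$. Any sequence of consecutive arcs of $B_0$ is a path, which we call a *walk*.

For $Y\subseteq Y_0$ and $B\subseteq B_0$, a *run* of $(Y,B)$ is a pair $(y,w)$, where $y\in Y$ and $w$ is a walk in $B$ from the node of $y$. Its label is $yw$.

**Definition 7.** A pair $(Y,B)$ with $Y\neq\emptyset$ is a *region* if

1. every arc of $B$ occurs in a run of $(Y,B)$, and
2. every run of $(Y_0,B_0)$ that weakly dominates a member of $Y$ is a run of $(Y,B)$.

In particular, $(Y_0,B_0)$ is a region.

**Lemma 8.** *Let $(Y,B)$ be a region. Suppose that a label $y^*$ weakly dominates some $y\in Y$ and is not dominated by any run of $(Y,B)$. Then its image is nondominated and is not yet represented in $S$ at its node.*

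*Proof.* No permanent label weakly dominates $y^*$, because none weakly dominates $y$. If a path dominates $y^*$, then by Lemma 6 so does an extension of a candidate. This extension arrives no later than $\theta$, so it is a run of $(Y_0,B_0)$. It weakly dominates $y$ and is therefore a run of $(Y,B)$, a contradiction. ∎

Regions are reduced by solving single-objective problems.

**Lemma 9.** *Fix an objective and a set $B\subseteq B_0$. Let $x$ be the value of an $s$-$u$-path with arrival time $\theta$. With $\mathrm{poly}(n,m,\log(H+2))$ operations, one can either conclude that an improving cycle exists, or compute*

$$d(v)=\min\{xw: w\text{ is a }u\text{-}v\text{-walk in }B\}$$

*for all $v$ reachable from $u$ in $B$. In the second case, these minima exist.*

*Proof.* For a monotone objective, removing a cycle from a walk does not increase its value. Hence $n-1$ rounds of the Bellman–Ford algorithm suffice.

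For a two-sided objective, $\oplus$ distributes over $\min$ on both sides. Thus $i$ matrix squarings give the smallest value $A_{uv}$ of a $u$-$v$-walk with at most $2^i$ arcs. Take the least $i$ with $2^i\ge(n+1)(H+1)^n$, and put $d(v)=x\oplus A_{uv}$. Test whether $d(v')\le d(v)r$ for every arc $r\in B$ from a reachable node $v$ to $v'$. If so, then $d(u)\le x$ and induction on the length of a walk show that the $d(v)$ are the required minima.

It remains to show that the test succeeds if there is no improving cycle. Put $L_\nu=\sum_{h=0}^{\nu}(H+1)^h-2$. We claim that, for every $u$ and $x$ as in the lemma, a walk from $u$ on at most $\nu$ nodes can be replaced by one with at most $L_\nu$ arcs. The replacement has the same endpoints, uses no new nodes, and takes $x$ to a value that is no larger.

Write the walk as $g_1\cdots g_kw'$, where each $g_i$ is a closed walk that visits $u$ only at its ends, and $w'$ does not return to $u$. If $k\ge1$, let $g$ be a $g_i$ of smallest value, so that $xg^k\le xg_1\cdots g_k$. If $xg\ge x$, then $x\le xg^k$. Otherwise, the sequence $xg^h$ is nonincreasing, and it is constant from $h=H$ on. In both cases, $g_1\cdots g_k$ can be replaced by at most $H$ copies of $g$.

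This proves the claim for $\nu=1$. For $\nu>1$, apply the induction hypothesis from left to right to the interior of each copy and to $w'$ without its first arc. At most $H(L_{\nu-1}+2)+1+L_{\nu-1}=L_\nu$ arcs remain. Since $L_n\le2^i$, the $d(v)$ are the true minima, and the test succeeds. ∎

Given a region, let $U$ be the set of end nodes of its runs. For $v\in U$, let $X_j(v)$ be the set of values in objective $j$ of the runs that end at $v$. We call $z_j(v)=\min X_j(v)$ the *floor* at $v$. Lemma 9 computes all floors or detects an improving cycle.

**Reduction A.** Choose an objective $j$ and a node $v\in U$. Keep only the candidates and arcs that occur in some run that ends at $v$ with value $z_j(v)$.

A region is *stable* if no choice of $j$ and $v$ changes it.

**Lemma 10.** *Reduction A yields a region and needs $|Y|+|B|$ applications of Lemma 9.*

*Proof.* Some candidate is kept, and the first condition of Definition 7 is clear. Let $y$ be kept because of a run $(y,w)$, and let a run $(y',w')$ of $(Y_0,B_0)$ weakly dominate $y$. Then $(y',w')$ belongs to the old region, and $y'_jw'w\le y_jw=z_j(v)$. Hence $y'$ and all arcs of $w'$ are kept.

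A candidate $y$ is kept exactly if some walk in $B$ takes $y_j$ to $z_j(v)$. By isotonicity, an arc $r$ leaving $u$ is kept exactly if some walk in $B$ takes $z_j(u)r$ to $z_j(v)$. Lemma 9 decides both questions. ∎

Now fix a stable region and one objective, and omit the index $j$ from $X$ and $z$. All walks are in $B$, and values are always considered at a specified node. A value in $X(u)$ is *live* if some walk takes it to a floor, and *dead* otherwise. We use three facts.

- **(F1)** The values of the candidates in $Y$ are live. So is $z(u)r$ for every arc $r\in B$ leaving $u$.
- **(F2)** A live value can be taken to $z(v)$ for every $v\in U$. In particular, $(U,B)$ is strongly connected.
- **(F3)** Extensions of dead values are dead. At each node, every live value is smaller than every dead value.

By stability, the values named in (F1) can be taken to every floor. Each $X(u)$ contains such a value, because $u$ is the node of a candidate or the head of an arc. By isotonicity, $z(u)$ can then also be taken to every floor. This proves (F1) and (F2). Fact (F3) follows from the definition and isotonicity.

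An arc $r$ from $u$ to $u'$ is *tight* if $z(u)r=z(u')$. The objective is *plain* in the region if all values are live and all arcs are tight.

**Lemma 11.** *Monotone objectives and commutative objectives are plain in every stable region. For a monotone objective, $X(u)=\{z(u)\}$ for all $u\in U$.*

*Proof.* For a monotone objective, (F2) shows that each live value is at most each floor. Hence all live values and floors are equal. By (F1) and induction, every run has this common value.

Let the objective be commutative, and let $r$ lead from $u$ to $u'$. Choose walks $w$ and $g$ with $z(u)rw=z(u')$ and $z(u')g=z(u)$. Since $z(u')\le z(u)r$, we also have $z(u')w=z(u')$. Therefore

$$z(u)r=z(u')\,w\,g\,r=z(u')\,g\,r\,w=z(u)rw=z(u'),$$

so $r$ is tight. Now let $(y,w)$ be a run with $y$ at $v$. Choose a walk $g$ from the end of $w$ to $v$ and a closed walk $w'$ with $y_jw'=z(v)$. By tightness, $y_jwgw'=y_jw'wg=z(v)$. Thus $y_jw$ is live. ∎

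The next lemma is what allows different objectives to be optimized together. The closed walk in it is chosen without regard to the objective.

**Lemma 12.** *Let an objective be plain in a stable region, and let $W$ be any closed walk at $v$ that contains every arc of $B$. Then $xW<x$ for every $x\in X(v)$ with $x>z(v)$.*

*Proof.* By Lemma 11, we may assume that the objective is two-sided. Suppose that $xW\ge x$. Call a value in $X(u)$ *high* if some $u$-$v$-walk takes it to a value at least $x$, and *low* otherwise. Floors are low because all arcs are tight. Extensions of low values are low. At each node, low values are smaller than high values.

The value $xW$ is high and can be taken to a floor. So there are a walk $e$ from $v$ to some node $u$ and an arc $r$ leaving $u$ such that $b=xWe$ is high and $br$ is low. Write $W=W_1rW_2$ and put $a=xW_1$. The value $ar$ is high because $arW_2=xW$. Hence $b<a$.

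Choose a $u$-$v$-walk $g$ with $bg\ge x$, and consider the following closed walks at $u$:

$$C_1=rW_2W_1,\qquad C_2=gWe.$$

We have $aC_1=xWW_1\ge a$. The values $bC_1$ and $bC_1gW_1$ extend $br$, so they are low and thus smaller than $b$. Applying (NC) to $C_1gW_1$ and the empty walk gives $aC_1gW_1\le a$. Since $a\le aC_1$, this implies $agW_1\le a$. Consequently,

$$bC_2\ge xWe=b>bC_1,$$

$$aC_2=(agW_1)\,rW_2e\le arW_2e=b<a\le aC_1.$$

These two inequalities contradict (NC). ∎

**Proposition 13.** *Let $q=0$, let $(Y,B)$ be stable, and let $y\in Y$ be at node $v$. Let $W$ be a closed walk at $v$ containing every arc of $B$, and put $y^*=yW^{H+1}$. If $y^*=(z_1(v),\dots,z_p(v))$, then $y^*$ satisfies the assumptions of Lemma 8. Otherwise, $W$ is an improving cycle.*

*Proof.* The vector of floors weakly dominates every run that ends at $v$, which gives the first statement. By Lemmas 11 and 12, each sequence $y_jW^h$ decreases strictly until it reaches $z_j(v)$, and then stays there. If it has not arrived at $h=H+1$, then $W$ is improving by Definition 3. ∎

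**Theorem 14.** *Suppose that all objectives are isotonic, each is monotone or commutative, and a saturation bound $H$ is given. The $k$th iteration of Algorithm 1 uses $\mathrm{poly}(n,m,p,k,\log(H+2))$ operations. It outputs a new nondominated image with an efficient path, correctly reports an improving cycle, or stops because all nondominated images have been output.*

*In particular, if $N$ is finite, the SSMTSPP is solved with $\mathrm{poly}(n,m,p,N,\log(H+2))$ operations.*

*Proof.* Each output is correct and new by Lemmas 8 and 10 and Proposition 13. Each report of an improving cycle is correct by Lemma 9 and Proposition 13. If no candidate exists, Lemma 6 shows that $S$ is complete.

Iteration $k$ has at most $1+(k-1)m$ candidates. Each effective reduction decreases $|Y|+|B|$, and finding one takes at most $pn$ trials. By (F2), a walk $W$ with at most $(m+1)n$ arcs can be found by graph search. The image of $yW^{H+1}$ is computed by repeated squaring. There are at most $N+1$ iterations. ∎

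**Corollary 15.** *If there is no improving cycle, Theorem 14 holds with $H$ equal to the least saturation bound, and this bound need not be given.*

*Proof.* The bound exists by Proposition 4. Start with the guess $1$. Whenever an improving cycle would be reported, double the guess and repeat the iteration. The outputs are correct for every guess, because Lemma 9 and Proposition 13 both verify their results. There are $O(\log(H+2))$ repetitions. ∎

## 4 Noncommutative Objectives

We now allow $q>0$. Fix a stable region. An objective that is not plain is two-sided by Lemma 11. We call it *trapping* if it has a dead value, and *resetting* if it has an arc that is not tight. A walk *kills* a value if it takes it to a dead value.

**Lemma 16.** *For a trapping objective, the following statements hold.*

1. *All arcs are tight, so the objective is not resetting.*
2. *A walk from $u$ that kills some live value kills every $x\in X(u)$ with $x>z(u)$.*

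*Proof.* (1) Since the candidates are live, some arc $e$ kills a live value $x$ at its tail $u$. Suppose that an arc $r$ from $v$ to $v'$ is not tight. By (F1) and (F2), there are walks $g,g'$ with $z(u)eg=z(v')$ and $xg'=z(v)$. Then also $z(u)g'=z(v)$, so

$$z(u)\,eg=z(v')<z(v)r=z(u)\,g'r.$$

On the other hand, $x\,eg$ is dead and $x\,g'r=z(v)r$ is live. Hence $x\,eg>x\,g'r$, contradicting (NC).

(2) Let $w$ kill the live value $x_0\in X(u)$. Suppose that $x>z(u)$ and that $xw$ is live. Choose $g$ with $xwg=z(u)<x$. Comparing $wg$ with the empty walk, (NC) gives $x_0wg\le x_0$. But $x_0wg$ is dead and $x_0$ is live, contradicting (F3). ∎

**Lemma 17.** *For a resetting objective, if a $u$-$v$-walk $w$ satisfies $z(u)w>z(v)$, then $z(u)w=\max X(v)$.*

*Proof.* Let $x\in X(v)$. It is live by Lemma 16(1), so $xg=z(u)$ for some $v$-$u$-walk $g$. Then $z(v)g=z(u)$ and $z(v)gw>z(v)$. By (NC), $x\le xgw=z(u)w$. ∎

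If such a value exists at $v$, we call it the *top* at $v$. Every extension of a floor or a top is again a floor or a top.

We assign a *status* $\sigma(x)$ to each $x\in X(u)$:

- For a plain objective, $\sigma(x)=0$.
- For a trapping objective, $\sigma(x)=2$ if $x$ is dead, $\sigma(x)=1$ if $x$ is live but some walk kills it, and $\sigma(x)=0$ otherwise.
- For a resetting objective, $\sigma(x)=1$ if $x$ is the top at $u$, and $\sigma(x)=0$ otherwise.

The status is nondecreasing in $x$, and floors have status $0$. Put $\rho(u,0)=z(u)$. If status $1$ occurs at $u$, let $\rho(u,1)$ be any value at $u$ with that status.

**Lemma 18.** *With polynomially many operations, one can either detect an improving cycle or determine the type of each objective, the values $\rho(u,\beta)$, and the status of any given value in $X(u)$.*

*Proof.* Tightness is checked directly. For a resetting objective, a graph search from the floors meets at most two values per node and finds all tops.

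Suppose that all arcs are tight. Lemma 9 tests whether a value is live. Call a value *proper* if it is live and not a floor. Values of status $1$ are proper. By Lemma 16(2), all proper values at a node are killed by the same walks. It therefore suffices to find the nodes where status $1$ occurs, together with a proper value at each of them.

Store at most one proper value per node, beginning with proper values of candidates. Extend each stored value by each outgoing arc. Store the result if it is proper and its node has no stored value yet. Then repeatedly mark a node if some arc takes its stored value to a dead value, or to a proper value at a marked node. By induction, the stored value at a marked node has status $1$.

Conversely, take a run whose value at $u$ has status $1$, and continue it until its value first becomes dead. All earlier values on this run have status $1$. At each of their nodes, the next arc of the run takes every proper value to a value of status $1$, or to a dead value in the last step. Forward induction shows that all these nodes have stored values. Backward induction shows that they are all marked, including $u$. In particular, the objective is trapping exactly if some node is marked. ∎

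For an arc $r$ leaving $u$, define $\delta_r(\beta)=\sigma(\rho(u,\beta)r)$ for each status $\beta\in\{0,1\}$ that occurs at $u$, and put $\delta_r(2)=2$. Define $\delta_w$ for a walk $w$ by composition. These maps are nondecreasing. For every $u$-$v$-walk $w$ and every $x\in X(u)$,

$$\delta_w(\sigma(x))\le\sigma(xw),\quad\text{with equality for trapping objectives.} \tag{1}$$

It suffices to check this for one arc. For a trapping objective, values with the same status at a node are killed by the same walks, and this determines the statuses of their extensions. For a resetting objective, (1) follows from $\rho(u,\sigma(x))\le x$. For a resetting objective, Lemma 17 also gives

$$\rho(u,\beta)\,w=\rho(v,\delta_w(\beta)). \tag{2}$$

From now on, we apply $\sigma$ and $\delta$ componentwise. The *status graph* $\Gamma$ has a vertex $(u,\beta)$ for each $u\in U$ and each $\beta\in\{0,1\}^p$ such that every $\beta_j$ occurs as a status of objective $j$ at $u$. There are at most $2^qn$ vertices. There are two kinds of edges:

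- For each arc $r\in B$ from $u$ to $u'$, an edge named $r$ leads from $(u,\beta)$ to $(u',\delta_r(\beta))$, unless $\delta_r(\beta)$ contains a $2$.
- An unnamed edge leads from $(u,\beta)$ to each vertex $(u,\beta')$ obtained by changing one $0$ to $1$.

A path in $\Gamma$ *spells* the walk formed by the names of its edges. If a path from $(u,\beta)$ to $(v,\beta')$ spells $w$, then $\delta_w(\beta)\le\beta'$. By (F1), each candidate $y\in Y$ at a node $v$ has a vertex $[y]=(v,\sigma(y))$.

Suppose that a run $(y',w)$ of the region weakly dominates $y$. Then (1) gives $\delta_w(\sigma(y'))\le\sigma(y'w)\le\sigma(y)$. Hence

$$\Gamma\text{ has a path from }[y']\text{ through }(v,\delta_w(\sigma(y')))\text{ to }[y]\text{ that spells }w. \tag{3}$$

**Reduction B.** Delete the vertices of $\Gamma$ that are not reachable from the vertex of a candidate in $Y$. Choose a strongly connected component $K$ of the remaining graph that no edge enters. Keep only the candidates $y$ with $[y]\in K$ and the arcs that name edges within $K$.

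The result is a region. Indeed, $K$ contains the vertex of a candidate, and all edges of $K$ are reachable from it within $K$. Moreover, if $[y]\in K$, then the whole path in (3) lies in $K$.

**Algorithm 2: Label setting for admissible instances** (replaces lines 4 and 5 of Algorithm 1)

```
4.    repeat
         apply Reduction A until (Y,B) is stable
         apply Reduction B
      until Reduction B leaves (Y,B) unchanged
5.    compute the label y* of Proposition 19
```

**Proposition 19.** *Suppose that $(Y,B)$ is stable and that Reduction B, with component $K$, leaves it unchanged. With $2^q\,\mathrm{poly}(n,m,p,\log(H+2))$ further operations, one can find an improving cycle or a label $y^*$ that satisfies the assumptions of Lemma 8.*

*Proof.* Choose $y\in Y$, say at node $v$. For a vertex $(v,\beta)$, define a vector $\pi(\beta)$ by $\pi_j(\beta)=\rho_j(v,\beta_j)$ if objective $j$ is resetting, and $\pi_j(\beta)=z_j(v)$ otherwise. The map $\pi$ is nondecreasing. Moreover, $\pi(\sigma(x))\le x$ for the image $x$ of any run that ends at $v$ and has no dead component.

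Every arc of $B$ names an edge of $K$. Hence some closed path in $K$ at $[y]$ spells a walk $W$ that contains all arcs of $B$ and has length at most $(m+1)2^qn$. It satisfies $\delta_W(\sigma(y))\le\sigma(y)$. We claim that $W$ is improving or

$$yW^{H+1}\le\pi(\sigma(y)). \tag{4}$$

We check each objective $j$.

*Case 1: $j$ is plain.* As in Proposition 13, Lemma 12 shows that $y_jW^{H+1}=z_j(v)$ or that $W$ is improving.

*Case 2: $j$ is trapping.* By (1), the status of $y_jW$ is at most that of $y_j$, so $y_jW$ is live. The walk $W$ contains an arc that kills some live value. By Lemma 16(2), the value just before this arc must be a floor. All arcs are tight, so $y_jW^{H+1}=z_j(v)$.

*Case 3: $j$ is resetting.* The walk $W$ contains an arc that is not tight. By Lemma 17 and isotonicity, this arc takes all values at its tail to the top at its head. Thus $xW$ is the same for all $x\in X_j(v)$. By (2),

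$$y_jW^{H+1}=\rho_j(v,\sigma(y_j))\,W=\rho_j(v,\delta_W(\sigma(y_j)))\le\rho_j(v,\sigma(y_j)).$$

This proves the claim. If (4) fails, we report $W$. Otherwise, consider the vertices $(v,\beta)\in K$ with $\beta\le\sigma(y)$, and choose one with the fewest ones in the resetting objectives. Let $Q$ be spelled by a shortest path in $K$ from $[y]$ to $(v,\beta)$, and put

$$y^*=y\,W^{H+1}Q.$$

By (4), (2), and tightness in the objectives that are not resetting,

$$y^*\le\pi(\sigma(y))\,Q=\pi(\delta_Q(\sigma(y)))\le\pi(\beta)\le\pi(\sigma(y))\le y.$$

Suppose that a run $(y',w)$ of the region dominates $y^*$. Then it weakly dominates $y$. Put $\beta'=\delta_w(\sigma(y'))$. By (1) and (3), we have $\beta'\le\sigma(y)$ and $(v,\beta')\in K$. Furthermore,

$$\pi(\beta')\le\pi(\sigma(y'w))\le y'w\le y^*\le\pi(\beta),$$

and $y'w\neq y^*$. Thus $\beta'$ has fewer ones than $\beta$ in the resetting objectives, a contradiction. The construction uses only graph searches in $K$, evaluation of $W$ and $Q$, and repeated squaring. ∎

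**Theorem 20.** *Suppose that every objective is two-sided or is monotone and isotonic, and that a saturation bound $H$ is given. Let $q$ objectives be neither monotone nor commutative. The $k$th iteration of Algorithm 2 uses $2^q\,\mathrm{poly}(n,m,p,k,\log(H+2))$ operations and has one of the three outcomes in Theorem 14.*

*In particular, if $N$ is finite, the SSMTSPP is solved with $2^q\,\mathrm{poly}(n,m,p,N,\log(H+2))$ operations.*

*Proof.* Both reductions yield regions, and each effective reduction decreases $|Y|+|B|$. By Lemma 18, the graph $\Gamma$ and its components can be computed with $2^q$ times polynomially many operations. The proof of Theorem 14 now applies, with Proposition 19 in place of Proposition 13. ∎

## 5 The Limits of Output-Polynomial Algorithms

Both lower bounds in this section hold when all times are zero, no improving cycle exists, and only the images are required. The proofs run an enumeration algorithm under a time limit, as in [14, 3].

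### 5.1 Many Noncommutative Objectives

A *first-sign objective* has $M=\{-1,0,1\}$, with $a\oplus b=a$ for $a\ne0$ and $0\oplus b=b$. It returns the first nonzero arc value of a path and is two-sided. Its value changes at most once along a path, so no cycle is improving and $H=1$ is a saturation bound.

**Theorem 21.** *Let $c\ge1$. Suppose that the nondominated images for arrival time and $q$ first-sign objectives can be computed in time $c^q\,\mathrm{poly}(n,m,q,N)$. Then Set Cover with $q$ elements can be solved in time $c^q$ times a polynomial in the input size.*

*Proof.* We must decide whether at most $\kappa\ge1$ sets of a given family cover $\{1,\dots,q\}$. Take nodes $s=v_0,v_1,\dots,v_\kappa$ and one first-sign objective per element. For each $i\in\{1,\dots,\kappa\}$ and each set $F$, add an arc from $v_{i-1}$ to $v_i$. It has value $-1$ for the elements of $F$ and $0$ for the others. Add an arc from $v_\kappa$ to $v_0$ with value $1$ for all elements.

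Once a path has used this last arc, its image never changes. Hence the image $(0,-1,\dots,-1)$ occurs exactly if a cover exists. In that case it occurs at every node and dominates all other images, so $N=\kappa+1$.

Run the algorithm for the time allowed when $N=\kappa+1$. Accept exactly if it stops and returns this image. ∎

The case $c=1$ would imply P = NP. A factor $2^{o(q)}$ would contradict the Exponential Time Hypothesis [12]. Any base $c<2$ in Theorem 20 would contradict the Set Cover Conjecture of [6].

### 5.2 General Isotonic Objectives

A battery of capacity $b\ge1$ has the states $Z=\{\bot<0<\dots<b\}$, where $\bot$ means that it has run out. An integer $c$ takes $x$ to $\min\{x+c,b\}$ if $x\ne\bot$ and $x+c\ge0$, and to $\bot$ otherwise. This map is nondecreasing.

To obtain an objective in the sense of Definition 1, let $M$ be the disjoint union of $Z$ and the set of finite integer sequences. Order the sequences by length and then lexicographically, and place them below $Z$. For $x\in Z$, put $a\oplus x=x$ for all $a\in M$. A sequence on the right acts on a state entry by entry, and on another sequence by concatenation. This operation is associative and isotonic, and the empty sequence is neutral. We call the resulting maximized objective a *battery objective*.

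**Theorem 22.** *Unless P = PSPACE, the nondominated images for arrival time and two battery objectives cannot be computed in time polynomial in the input size and $N$. This holds even if no improving cycle exists and a saturation bound is given in binary.*

*Proof.* Fearnley and Jurdziński [8] prove that reachability in bounded one-counter automata is PSPACE-complete. We use the following form. Given a digraph with integer weights and a bound $b\ge1$, all in binary, decide whether some $u$-$v$-walk has total weight $0$ and all prefix weights in $[0,b]$. Guards on the counter reduce to this form by subtracting and adding constants.

Take two batteries of capacity $b$. An arc of weight $c$ changes them by $(c,-c)$. Add a start node $s$ with an arc to $u$ that sets the states to $(0,b)$. Add a node $t$ and an arc from $v$ to $t$ with changes $(0,-b)$. Finally, add arcs with changes $(b,b)$ from $t$ to every node except $s$, including $t$ itself. All nonempty paths from $s$ have states in $Z$, so no cycle is improving and $b$ is a saturation bound.

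Before a path reaches $t$, its states are $(x,b-x)$, where $x$ is its weight, as long as all prefix weights lie in $[0,b]$. Once a prefix weight leaves this interval, one state is $\bot$ forever. The arc into $t$ also produces $\bot$ unless $x=0$.

Hence the states $(b,b)$ occur exactly if the required walk exists. In that case they occur at every node except $s$, and $N=n$. Running the algorithm for the time allowed when $N=n$ decides the instance. ∎

Two such objectives are needed for this result. A single one is harmless whenever it can be optimized on its own.

**Proposition 23.** *Suppose that all objectives are isotonic, all but the last are monotone or commutative, no improving cycle exists, $N$ is finite, and a saturation bound $H$ is given. Suppose also that the minima in Lemma 9 exist for the last objective and can be computed with $\mathrm{poly}(n,m,\log(H+2))$ operations. Then all nondominated images can be computed with $\mathrm{poly}(n,m,p,N,\log(H+2))$ operations.*

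*Proof.* Lemmas 6, 8, and 10 and the facts (F1)–(F3) use only isotonicity and these minima. Compute a stable region, and let $y\in Y$ be at node $v$. By (F1) and (F2), some closed walk $W_0$ takes $y_p$ to $z_p(v)$. By the same facts, every arc of $B$ lies on a closed walk that takes $z_p(v)$ to itself. Let $W$ be the concatenation of one such walk for each arc.

By Lemmas 11 and 12, the label $yW_0W^{H+1}$ attains the floor in the other objectives as well. Thus the vector of floors at $v$ is a new nondominated image by Lemma 8. It can be added to $S$ without constructing the path. ∎

For a single battery, a polynomial algorithm that allows cycles with net energy gain is given by Dorfman et al. [7].

## 6 Conclusion

Output-polynomial label setting does not depend on monotonicity. Given a saturation bound of polynomial encoding length, it works for any number of commutative isotonic objectives. It also works for logarithmically many additional objectives over arbitrary totally ordered monoids. Isotonicity alone is not enough unless P = PSPACE.

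We have not optimized the degree of the polynomials, and we do not know whether the delay between two outputs can be made independent of the number of earlier outputs. If $N$ is infinite, our algorithms may keep producing nondominated images without reporting an improving cycle. Deciding whether such a cycle exists is a separate question from [15] that we have not addressed.
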